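# The least possible zigzagging of deterministic gradient methods for strongly convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how much a gradient method must zigzag on a smooth strongly convex function with condition number $\kappa$. Zigzagging is measured by the length $\Lambda$ and the total turning angle $\Theta$ of the polygon through the points where gradients are evaluated. Let $R$ be the initial distance to the minimizer. For large $\kappa$ and large dimension, every deterministic method that reduces this distance to $\delta R\le R/2$ needs, in the worst case, $\Lambda\ge(1-\delta)R\sqrt{\frac12\log\kappa}$. It also needs $\Lambda\Theta\ge\kappa^{1/4}R/34$ in the worst case. The constant $\frac12$ and the exponent $\frac14$ are best possible. A new momentum method that uses the Lipschitz constant and the optimal value attains the first bound up to a factor arbitrarily close to 1. At the same time it attains the second up to logarithms and converges at the accelerated rate. A variant that uses the strong convexity constant instead of the optimal value loses only logarithmic factors. On quadratic functions, the conjugate gradient method obeys the same upper bounds. If convexity is replaced by the Polyak–Łojasiewicz inequality, the least possible length has the order $\sqrt\kappa R$.

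**Keywords** Unconstrained optimization · zigzagging · path length · conjugate gradients · complexity

*AMS Subject Classification: 90C25; 90C60; 65K05.*

## 1 Introduction

We study the paths traced by methods for the problem

$$\min\ f(x)\quad\text{s.t. } x\in\mathbb R^n. \tag{1}$$

Except in Subsection 3.5, $f$ belongs to the class $\mathcal F(\mu,L)$ of $\mu$-strongly convex functions with an $L$-Lipschitz gradient $g$. The norm is Euclidean; a fixed preconditioner can be absorbed by a change of variables. With the minimizer $\widehat x$ and the starting point $x^0\ne\widehat x$, we write

$$\kappa:=L/\mu,\qquad R:=\|x^0-\widehat x\|,\qquad \Delta(x):=f(x)-f(\widehat x).$$

A **gradient method** is any deterministic procedure that evaluates $f$ or $g$ at points chosen from the earlier answers. Its **path** is the polygon through the successive points $x^0,\dots,x^N$ where $g$ is evaluated, the last of them being the output. Points where only $f$ is evaluated are not part of the path, so gradient-free line searches are not charged.

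Put $g^\ell:=g(x^\ell)$ and $s^\ell:=x^{\ell+1}-x^\ell$. The **length** and the **turning** of the path are

$$\Lambda:=\sum_{\ell=0}^{N-1}\|s^\ell\|,\qquad \Theta:=\sum_{\ell=1}^{N-1}\angle(s^{\ell-1},s^\ell),$$

where zero steps are omitted. The straight path to $\widehat x$ has $\Lambda=R$ and $\Theta=0$. We ask how close to this a gradient method can come.

### 1.1 Related work

#### *1.1.1 Standard inequalities and complexity*

We use the following facts about $f\in\mathcal F(\mu,L)$; see Nesterov [14, Chapter 2]:

$$\tfrac1{2L}\|g(y)-g(x)\|^2\le f(y)-f(x)-g(x)^T(y-x)\le\tfrac L2\|y-x\|^2, \tag{2}$$

$$\tfrac\mu2\|x-\widehat x\|^2\le\Delta(x)\le\tfrac L2\|x-\widehat x\|^2,\qquad 2\mu\Delta(x)\le\|g(x)\|^2\le2L\Delta(x). \tag{3}$$

Moreover, $x\mapsto x-g(x)/L$ is a contraction with factor $1-1/\kappa$. For large $\kappa$ and large dimension, the optimal number of gradients for reaching $\Delta(x^N)\le\varepsilon\Delta(x^0)$ has the order $\sqrt\kappa\log\varepsilon^{-1}$.

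#### *1.1.2 Zigzagging and conjugate gradients*

Steepest descent with exact line searches turns by $\pi/2$ at every step. Its worst-case turning therefore has the order $\kappa\log\varepsilon^{-1}$.

Neumaier, Kimiaei & Azmi [15] point out that the familiar reduction of zigzagging by conjugate gradient (CG) methods lacks a theory. They define the minimal zigzagging direction as the vector closest to the previous direction among those with a prescribed slope, and they build a nonlinear CG method from it. This is an optimality statement about a single step. It does not say how much zigzagging accumulates in a run, or how much of it any method could avoid.

#### *1.1.3 Path length*

The closest earlier work is by Gupta, Balakrishnan & Ramdas [9], who study gradient descent and gradient flow. On quadratics in large dimension, they show that the worst-case value of $\Lambda/R$ has the order $\sqrt{\log\kappa}$. Under the Polyak–Łojasiewicz inequality, and hence on $\mathcal F(\mu,L)$, they prove the upper bound $\mathcal O(\sqrt\kappa)$. They also give a nonconvex example where $\Lambda/R$ has the order $\kappa^{1/4}$ up to logarithms. Thus a gap remains in both classes, and their lower bounds concern only these two methods.

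Weighted sums of squared step lengths were bounded for gradient flow by Brézis [3], and for accelerated methods by Chambolle & Dossal [6] and Attouch & Peypouquet [1]. Movement bounds in terms of the dimension were obtained for the related problem of chasing nested convex bodies by Bubeck et al. [4]. We know of no earlier lower bound on the turning of arbitrary gradient methods.

#### *1.1.4 Origin of the techniques*

Our hard functions are smoothed maxima of affine functions, revealed by a resisting oracle, as in Nemirovski & Yudin [13] and Guzmán & Nemirovski [10]. The nonconvex example is modelled on the chains of Carmon et al. [5] and Yue, Fang & Lin [17].

Our algorithm is Nesterov's method with a momentum term of prescribed length. Prescribing the speed is the idea of the isokinetic thermostat in molecular dynamics [7], and our analysis resembles the perceptron argument of Novikoff [16]. Barré, Taylor & d'Aspremont [2] use the optimal value in a different way to tune momentum.

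### 1.2 An overview of the results

All lower bounds are for deterministic methods in sufficiently large dimension.

- **Length.** At high accuracy, the best possible worst-case value of $\Lambda/R$ is asymptotic to $\sqrt{\frac12\log\kappa}$ (Theorems 2 and 4). The lower bound comes from comparing an arbitrary path with a polygon built from minimal zigzagging directions (Theorem 3).
- **Turning.** The best possible worst-case value of $\Lambda\Theta/R$ for halving the distance to $\widehat x$ is $\kappa^{1/4}$ up to logarithmic factors (Theorems 5 and 8). Even arbitrarily long paths must turn by at least $\kappa^{1/8}/9-1$.
- **Simultaneous optimality.** If $L$ and $f(\widehat x)$ are known, one method without restarts attains the optimal length up to a factor $1+\delta$ and an additive $\mathcal O_\delta(R)$. It also has turning $\mathcal O_\delta(\kappa^{1/4}\log(2\kappa/\varepsilon))$ and the accelerated rate (Theorem 7). The CG method has these properties on quadratics (Theorem 1).
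- **Convexity is essential.** Under the Polyak–Łojasiewicz inequality alone, the best possible order of $\Lambda/R$ is $\sqrt\kappa$ (Theorem 6).

In particular, both gaps mentioned in Subsection 1.1.3 are closed.

## 2 The paths of two classical methods

### 2.1 Minimal zigzagging directions on quadratics

With slope $(g^\ell)^Tp^\ell=-1$ and exact line searches, the minimal zigzagging directions of [15] are

$$p^\ell=p^{\ell-1}-g^\ell/\|g^\ell\|^2,\qquad p^{-1}=0. \tag{4}$$

On a strictly convex quadratic they generate the CG iterates of Hestenes & Stiefel [11]. Hence the gradients are mutually orthogonal, the method terminates, and the Chebyshev bound $\Delta(x^\ell)\le4e^{-4\ell/\sqrt\kappa}\Delta(x^0)$ holds.

**Theorem 1** *Let $f\in\mathcal F(\mu,L)$ be quadratic, and stop the CG method at the first $N$ with $\Delta(x^N)\le\varepsilon\Delta(x^0)$, where $0<\varepsilon<1$. Then*

$$\Lambda\le\Big(\sqrt{\tfrac12\log\kappa}+3\Big)R,\qquad \Theta\le\tfrac12\kappa^{1/4}\log(4\kappa/\varepsilon).$$

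*Proof* Put $\Delta_\ell:=\Delta(x^\ell)$ and $t_\ell:=\sum_{j\le\ell}\|g^j\|^{-2}$. Orthogonality gives $(p^i)^Tp^j=t_{\min(i,j)}$, and the exact step is $s^\ell=2(\Delta_\ell-\Delta_{\ell+1})p^\ell$. Summing up to termination, we get

$$\|x^j-\widehat x\|^2=4\sum_{\ell\ge j}t_\ell(\Delta_\ell^2-\Delta_{\ell+1}^2)\ge4t_j\Delta_j^2. \tag{5}$$

By (3), this implies $t_j\le1/(2\mu\Delta_j)$.

Let $J$ be the first index with $\Delta_J\le\Delta_0/\kappa$. For $a>b\ge0$ we have $(a-b)/(a+b)\le\min\{1,\frac12\log(a/b)\}$. Thus (5) and the Cauchy–Schwarz inequality give

$$\sum_{\ell<J}\|s^\ell\|\le R\Big(\sum_{\ell<J}\frac{\Delta_\ell-\Delta_{\ell+1}}{\Delta_\ell+\Delta_{\ell+1}}\Big)^{1/2}\le R\sqrt{1+\tfrac12\log\kappa}.$$

Since $\Delta_J\le\mu R^2/2$, the remaining steps contribute at most

$$\sum_{\ell\ge J}\frac{2(\Delta_\ell-\Delta_{\ell+1})}{\sqrt{2\mu\Delta_\ell}}\le4\sqrt{\frac{\Delta_J}{2\mu}}\le2R.$$

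The angle $\vartheta_\ell$ at $x^\ell$ is acute, with $\cos^2\vartheta_\ell=t_{\ell-1}/t_\ell$. Hence $\vartheta_\ell^2\le\log(t_\ell/t_{\ell-1})$. As $t_0\ge1/(2L\Delta_0)$ and $t_{N-1}\le1/(2\mu\varepsilon\Delta_0)$, we obtain $\Theta^2\le(N-1)\log(\kappa/\varepsilon)$. The Chebyshev bound gives $N-1\le\frac14\sqrt\kappa\log(4/\varepsilon)$. □

### 2.2 Gradient descent on general functions

**Theorem 2** *For $f\in\mathcal F(\mu,L)$, the iteration $x^{\ell+1}=x^\ell-g^\ell/L$ satisfies, for every $N$,*

$$\Lambda\le\Big(\sqrt{\tfrac12\log\kappa}+3\Big)R.$$

*Proof* With $\Delta_\ell:=\Delta(x^\ell)$, the first inequality in (2) gives

$$\|x^{\ell+1}-\widehat x\|^2\le\|x^\ell-\widehat x\|^2-\tfrac2L\Delta_\ell,\qquad \Delta_\ell-\Delta_{\ell+1}\ge\tfrac L2\big(\|s^\ell\|^2+\|s^{\ell+1}\|^2\big).$$

Therefore

$$\sum_{\ell\ge0}(2\ell+1)\|s^\ell\|^2\le\frac2L\sum_{\ell\ge0}(\ell+1)(\Delta_\ell-\Delta_{\ell+1})=\frac2L\sum_{\ell\ge0}\Delta_\ell\le R^2. \tag{6}$$

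Let $k:=\lceil\kappa\rceil$. By the Cauchy–Schwarz inequality, the first $k$ steps have total length at most $R(1+\frac12\log k)^{1/2}$. The contraction property gives $\|s^{\ell+1}\|\le(1-1/\kappa)\|s^\ell\|$. Hence (6) implies $\|s^k\|\le R/(k+1)$, and the remaining steps contribute at most $\kappa\|s^k\|\le R$. □

## 3 Zigzagging that no method can avoid

Throughout this section we fix a gradient method that makes at most $Q$ evaluations of $f$ or $g$, and we assume $x^0=0$. The method may know $\mu$, $L$, $R$, and $f(\widehat x)$.

### 3.1 A family of hard functions

Put $M:=L-\mu>0$. Choose $0<\eta<1$, levels $a_1>\dots>a_m>a_{m+1}=0$, and slopes $0<\gamma_j\le1$ such that

$$\gamma_j^2\le\eta M(a_j-a_{j+1})\quad(1\le j\le m),\qquad \mu\sum_{j=1}^m a_j/\gamma_j^2\le1. \tag{7}$$

For orthonormal vectors $v^1,\dots,v^m$, write $x_j:=(v^j)^Tx$ and $c:=\sum_j(a_j/\gamma_j)v^j$. Define

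$$\varphi(u):=\max\Big\{0,\ \|u\|-\|c\|,\ \max_{j\le m}(a_j-\gamma_ju_j)\Big\},$$

$$f(x):=\min_u\Big(\varphi(u)+\frac M2\|u-x\|^2\Big)+\frac\mu2\|x\|^2. \tag{8}$$

The first term in (8) is a Moreau envelope, so $f\in\mathcal F(\mu,L)$.

**Lemma 1** *The minimizer of (8) is $\widehat x=(M/L)c$. Let $0\le j<m$, and suppose that $x_i=0$ for all $i>j$. Then $g(x)\in\operatorname{span}\{x,v^1,\dots,v^{j+1}\}$. If moreover $(v^{j+1})^Tg(x)\ne0$, then*

$$x_i\ge(1-\eta)\frac{a_i-a_{j+1}}{\gamma_i}\quad(i\le j),\qquad \|x\|\le\|c\|+a_1+\frac1M. \tag{9}$$

*Proof* The minimizer $u$ in (8) is characterized by $M(x-u)\in\partial\varphi(u)$, and $g(x)=M(x-u)+\mu x$.

At $u=c$, all pieces of $\varphi$ vanish. For $\widehat x=(M/L)c$, the weights $\mu\widehat x_j/\gamma_j$ have sum at most 1 by (7). Hence $M(\widehat x-c)=-\mu\widehat x\in\partial\varphi(c)$, and $g(\widehat x)=0$.

For general $x$, the optimality condition reads

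$$(M+\tau)u=Mx+\sum_i\pi_i\gamma_iv^i, \tag{10}$$

where $\tau\ge0$, $0\le\pi_i\le1$, and $\pi_i>0$ only if the $i$th affine piece is maximal at $u$. For $i>j$, (10) gives $0\le u_i\le\gamma_i/M$. By (7), piece $j+1$ then has a value larger than $a_{j+2}$, whereas all later pieces have values at most $a_{j+2}$. Thus $\pi_i=0$ for $i\ge j+2$, which proves the statement about the span.

If $(v^{j+1})^Tg(x)=-Mu_{j+1}\ne0$, then $\pi_{j+1}>0$, so $\varphi(u)\le a_{j+1}$. It follows that $u_i\ge(a_i-a_{j+1})/\gamma_i>0$ for $i\le j$, and $\|u\|\le\|c\|+a_1$. By (10), $x_i\ge u_i-\gamma_i/M$. Together with (7), this gives the first part of (9). The second part holds since $\varphi$ is 1-Lipschitz, so that $\|x-u\|\le1/M$. □

### 3.2 Comparison with the minimal zigzagging polygon

Let $n\ge Q+m$. We choose the vectors $v^j$ while the method runs. Suppose that $v^1,\dots,v^j$ have been fixed, with $j<m$. The remaining vectors will be chosen orthogonal to all points queried so far, including the current query $x$.

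By orthogonal invariance of (8), neither $f(x)$ nor the number $(v^{j+1})^Tg(x)$ depends on that choice. If this number vanishes, Lemma 1 shows that $g(x)$ does not depend on it either. If it does not vanish and $g(x)$ is requested, we fix $v^{j+1}$, which determines $g(x)$, and put $w^j:=x$. Once all $m$ vectors are fixed, $f$ is determined. Vectors still free at the end are chosen orthogonal to all queries.

Let $J$ be the number of vectors fixed during the run. Since $g(0)\ne0$, we have $w^0=0$. The points $w^0,\dots,w^{J-1}$ are vertices of the path, in this order. Each $w^j$ satisfies (9) and $w^j_i=0$ for $i>j$. Moreover,

$$\|x^N-\widehat x\|^2\ge\sum_{i>J}\widehat x_i^2. \tag{11}$$

Applied to the gradients $-\gamma_jv^j$ of the affine pieces, the recurrence (4) gives the directions $p^j=\sum_{i\le j}v^i/\gamma_i$. Up to the factor $1-\eta$, no path is shorter than the polygon that descends from level to level along these directions.

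**Theorem 3** *With $t_j:=\|p^j\|^2=\sum_{i\le j}\gamma_i^{-2}$, the path satisfies*

$$\Lambda\ge(1-\eta)\sum_{j=1}^{J-1}(a_j-a_{j+1})\sqrt{t_j}.$$

*Proof* Put $A_j:=(p^j)^Tw^j$ and $A_0:=0$. Since $w^{j-1}_j=0$, we have $(p^j)^Tw^{j-1}=A_{j-1}$. Therefore

$$\Lambda\ge\sum_{j=1}^{J-1}\|w^j-w^{j-1}\|\ge\sum_{j=1}^{J-1}\frac{A_j-A_{j-1}}{\sqrt{t_j}}.$$

As $t_j$ increases with $j$, the right hand side is nondecreasing in each $A_j$. By (9),

$$A_j\ge(1-\eta)\sum_{i\le j}\frac{a_i-a_{j+1}}{\gamma_i^2}=(1-\eta)\sum_{i\le j}(a_i-a_{i+1})t_i.$$

Inserting these lower bounds proves the claim. □

Many methods, including all unpreconditioned CG methods, evaluate gradients only in the span of the earlier gradients. For these the vectors $v^j$ can be fixed in advance. Dimension $m$ then suffices, no bound $Q$ is needed, and the method may be randomized.

### 3.3 The sharp lower bound for the length

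Multiplying $f$ by a positive constant does not change $\kappa$. We may therefore choose $M$ freely and put $\mu=M/(\kappa-1)$.

**Theorem 4** *For every $0<\delta\le\frac12$ there is a $\kappa_0$, depending only on $\delta$, with the following property. If $\kappa\ge\kappa_0$ and $n\ge Q+\kappa$, there is an $f\in\mathcal F(\mu,L)$ on which $\|x^N-\widehat x\|\le\delta R$ implies*

$$\Lambda\ge(1-\delta)R\sqrt{\tfrac12\log\kappa}.$$

*Proof* Take $\eta=\delta/4$, $q=1-\eta$, $M=\eta^{-2}$, and $a_j=\gamma_j=q^j$ for $j\le m$. Let $m$ be the largest integer with $q^{-m}\le\eta^3(\kappa-1)$. Since $\sum_{j\le m}q^{-j}\le q^{-m}/\eta$, both conditions in (7) hold. As $\kappa\to\infty$, we have $m\sim\log\kappa/\log q^{-1}$.

All coordinates $\widehat x_j$ equal $M/L$. Hence $R\le\sqrt m$, and (11) forces $J\ge(1-\delta^2)m$. For $j<m$,

$$(a_j-a_{j+1})\sqrt{t_j}=\sqrt{\frac{1-q}{1+q}}\sqrt{1-q^{2j}}\ge\sqrt{\frac\eta2}\,(1-q^{2j}).$$

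Theorem 3 and the inequality $\log q^{-1}\le\eta/(1-\eta)$ now give

$$\frac\Lambda R\ge\big(1-o(1)\big)(1-\eta)^{3/2}(1-\delta^2)\sqrt{\tfrac12\log\kappa}.$$

Finally, $(1-\eta)^{3/2}(1-\delta^2)\ge1-\frac78\delta$. □

### 3.4 Lower bounds for the turning

We use the fact that deleting vertices from a polygon does not increase its turning (Milnor [12]).

**Theorem 5** *If $\kappa\ge625$ and $n\ge Q+\sqrt\kappa$, there is an $f\in\mathcal F(\mu,L)$ on which $\|x^N-\widehat x\|\le R/2$ implies*

$$\Lambda\Theta\ge\frac{\kappa^{1/4}}{34}R\qquad\text{and}\qquad\Theta\ge\frac{\kappa^{1/8}}9-1.$$

*Proof* Take $m=\lfloor\sqrt\kappa\rfloor-1$, $\eta=\frac12$, $M=2$, $\gamma_j=1$, and $a_j=m+1-j$. Then (7) holds because $m(m+1)\le\kappa-1$. Also $m\ge\max\{24,\,0.92\sqrt\kappa\}$ and $R\le\|c\|\le m^{3/2}$. Since $k^{-3}\sum_{i\le k}i^2$ decreases with $k$, (11) gives $(1-J/m)^3\le\frac14$. Thus $J\ge m/3$.

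Let $\Lambda'\le\Lambda$ and $\Theta'\le\Theta$ be the length and turning of the polygon $w^0,\dots,w^{J-1}$, and let $\sigma^j:=w^j-w^{j-1}$. By (9), $(v^j)^T\sigma^j\ge\frac12$, whereas $(v^j)^T\sigma^{j-1}=0$. Hence $\angle(\sigma^{j-1},\sigma^j)\ge1/(2\|\sigma^j\|)$ for $2\le j<J$. By the Cauchy–Schwarz inequality,

$$\Lambda'\Theta'\ge\frac{(J-2)^2}2\ge\frac{m^2}{32}\ge\frac{\sqrt m}{32}R. \tag{12}$$

This proves the first bound.

For the second we use the argument of Fáry [8]. By (9), $\|w^j\|\le2m^{3/2}$ for all $j$. Summation by parts in $\Lambda'=\sum_j(\sigma^j/\|\sigma^j\|)^T(w^j-w^{j-1})$ gives $\Lambda'\le2m^{3/2}(\Theta'+2)$. With (12), we get $(\Theta'+1)^2\ge\sqrt m/64$. □

The hard functions are not quadratic, and this is essential. On a quadratic, a method can collect all the information it needs arbitrarily close to $x^0$.

### 3.5 The nonconvex case

**Theorem 6** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $\kappa$ and $n\ge Q+\kappa$. There is a function $f$ with an $L$-Lipschitz gradient and $\|g(x)\|^2\ge2\mu\Delta(x)$ for all $x$, whose only stationary point is a strong minimizer, and on which $\|x^N-\widehat x\|\le R/2$ implies $\Lambda\ge c_0\sqrt\kappa R$.*

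*Proof* Let $\psi$ be smooth and nondecreasing, with $\psi(t)=0$ for $t\le\frac14$ and $\psi(t)=1$ for $t\ge\frac12$. Put $\chi(t):=e^{-(t-1)^2}$ and $d(t):=\operatorname{dist}(t,[-1,2])^2$. Let $x_\perp$ be the component of $x$ orthogonal to all $v^j$. With the convention $x_0:=1$, define

$$f(x):=\sum_{j=1}^m\big(1-\psi(x_{j-1})\chi(x_j)+d(x_j)\big)+\tfrac12\|x_\perp\|^2.$$

The gradient is Lipschitz with an absolute constant. The point $\widehat x=\sum_jv^j$ is a strong minimizer with value 0, and $R=\sqrt m$. In

$$\partial_jf=-\psi(x_{j-1})\chi'(x_j)-\psi'(x_j)\chi(x_{j+1})+d'(x_j),$$

where the middle term is absent for $j=m$, every nonzero term has the sign of $x_j-1$. Hence $(\partial_jf)^2\ge\psi(x_{j-1})^2\chi'(x_j)^2+4d(x_j)$.

The function $\omega:=\chi'^2+4d$ has a positive lower bound on $]-\infty,\frac12]$. It also satisfies $1-\chi+d\le C\omega$ on $\mathbb R$, for an absolute constant $C$. If some $x_j<\frac12$, the first such index shows that $\|g(x)\|$ is bounded below by a positive absolute constant. Then

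$$f(x)\le m+\sum_jd(x_j)+\tfrac12\|x_\perp\|^2=\mathcal O(m)\|g(x)\|^2.$$

Otherwise all factors $\psi$ equal 1, and $f(x)=\mathcal O(1)\|g(x)\|^2$. So, after scaling, the required inequality holds for an integer $m$ that is a small fixed fraction of $\kappa$. It excludes other stationary points.

If $x_i=0$ for $i>j$, then $g(x)\in\operatorname{span}\{x,v^1,\dots,v^{j+1}\}$, and $v^{j+1}$ occurs only if $x_j>\frac14$. The construction of Subsection 3.2 therefore applies and gives $\|w^j-w^{j-1}\|\ge\frac14$. By (11), $J\ge3m/4$. Thus $\Lambda\ge(3m/4-1)/4$. □

This matches the upper bound $\mathcal O(\sqrt\kappa R)$ of [9] for gradient descent.

## 4 A basic normalized momentum algorithm

Gradient descent has a short path, but it is not accelerated. This section shows that the speed, length, and turning that CG achieves on quadratics can be obtained together on all of $\mathcal F(\mu,L)$.

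### 4.1 Momentum of prescribed length

Given $z^0$, $p^{-1}=0$, and lengths $h_0\ge h_1\ge\dots>0$, consider the iteration

$$x^\ell=z^\ell+h_\ell p^{\ell-1},\qquad z^{\ell+1}=x^\ell-\frac{g^\ell}{2L},\qquad p^\ell=\frac{z^{\ell+1}-z^\ell}{\|z^{\ell+1}-z^\ell\|}. \tag{13}$$

In the usual momentum methods the momentum term can become short, and then a small gradient causes a sharp turn. The normalization prevents this. We write

$$T_\ell:=2Lh_\ell^2,\qquad u^\ell:=\frac{g^\ell}{2Lh_\ell},\qquad b_\ell:=\|u^\ell\|,\qquad r_\ell:=\|p^{\ell-1}-u^\ell\|,$$

$$D_\ell:=\prod_{j<\ell}r_j,\qquad I_\ell:=\sum_{j<\ell}h_jD_j,\qquad\rho_\ell:=\|z^\ell-\widehat x\|.$$

Then $r_\ell p^\ell=p^{\ell-1}-u^\ell$ and $z^{\ell+1}-z^\ell=h_\ell r_\ell p^\ell$.

**Lemma 2** *Let $K\ge25$ and $K':=K-2\sqrt K-\frac14$, so that $K'\ge K/2$. If $\Delta(z^j)\ge KT_j$ for all $j\le\ell$, then $r_\ell>0$ and*

$$\log r_\ell+\tfrac14b_\ell^2\le\big(f(z^\ell)-f(z^{\ell+1})\big)/T_\ell, \tag{14}$$

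$$K'I_{\ell+1}\le D_{\ell+1}\rho_{\ell+1}, \tag{15}$$

$$\rho_\ell^2-\rho_{\ell+1}^2\ge2K'h_\ell I_{\ell+1}/D_\ell. \tag{16}$$

*Proof* We use induction on $\ell$, drop the index $\ell$, and write $p=p^{\ell-1}$. Put $m_\ell:=p^T(\widehat x-z^\ell)$, so that $m_0=0$.

By (3), $\sqrt\Delta$ is Lipschitz with constant $\sqrt{L/2}$. Hence $a:=\sqrt{\Delta(x)/T}$ satisfies $a\ge\sqrt K-\frac12$. Also $b\le a$ by (3). The first inequality in (2), with $y=\widehat x$, gives $u^T(x-\widehat x)\ge h(a^2+b^2)$. Since $z^{\ell+1}=x-hu$,

$$\begin{aligned}(p-u)^T(\widehat x-z^{\ell+1})&=m_\ell-h\|p\|^2+hp^Tu+u^T(x-\widehat x)-hb^2\\&\ge m_\ell+h(a^2-a-1)\ \ge\ m_\ell+K'h.\end{aligned}$$

By induction $m_\ell\ge0$, so the right hand side is positive. Thus $r_\ell>0$ and $r_\ell m_{\ell+1}\ge m_\ell+K'h_\ell$. Multiplying by $D_\ell$ and summing, we get $D_{\ell+1}m_{\ell+1}\ge K'I_{\ell+1}$. This implies (15). It also implies (16), because

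$$\rho_\ell^2-\rho_{\ell+1}^2=2hr_\ell m_{\ell+1}+h^2r_\ell^2.$$

Finally, (2) gives $f(z^{\ell+1})\le f(x)-\frac34Tb^2$ and $f(z^\ell)\ge f(x)-Tp^Tu$. Since $\log r_\ell\le\frac12(r_\ell^2-1)\le-p^Tu+\frac12b^2$, we obtain (14). □

The next lemma converts these estimates into bounds for the path.

**Lemma 3** *(i) Let $0<\theta\le1$. If $h_\ell D_\ell\ge\theta I_\ell$ and $D_\ell\le e^A$ for all $\ell\le k$, then $k\le\frac3\theta\big(A+\log\frac3\theta\big)$.*

*(ii) If $h_{\ell+1}\ge0.45h_\ell$ for all $\ell<N$, then the polygon $x^0,\dots,x^N$ satisfies*

$$\Lambda\le\sum_{\ell<N}h_\ell(1+b_\ell),\qquad\Theta\le18\sum_{\ell<N}b_\ell.$$

*Proof* (i) We have

$$e^{2\theta k/3}\le(1+\theta)^k\le I_{k+1}/h_0\le(k+1)e^A\le\tfrac3\theta e^{A+\theta k/3}.$$

(ii) The steps are $s^\ell=h_{\ell+1}p^\ell-h_\ell u^\ell$, which gives the first bound. For a unit vector $p$ and $w\ne-p$, we have $\angle(p,p+w)\le\pi\|w\|$. Hence $\angle(p^{\ell-1},p^\ell)\le\pi b_\ell$ for $\ell\ge1$, and $\angle(s^\ell,p^\ell)\le\pi b_\ell/0.45$ whenever $s^\ell\ne0$. The triangle inequality for angles gives the second bound. □

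### 4.2 The `NM-basic` algorithm

**Algorithm 1** `NM-basic`, **basic normalized momentum method**

```
1: Purpose: minimize f along a short path with little turning
2: Input: x⁰ (starting point), L, f(x̂) (optimal value), 0 < ε < 1
3: Tuning parameter: K ≥ 25
4: z⁰ = x⁰; p⁻¹ = 0;
5: for ℓ = 0, 1, ... do
6:     e_ℓ = min{Δ(z^j) : j ≤ ℓ};  h_ℓ = sqrt(e_ℓ/(2KL));
7:     compute x^ℓ, z^(ℓ+1), and p^ℓ by (13);
8:     if e_ℓ ≤ ε e_0/2, return x^ℓ; end;
9: end for
```

The algorithm does not use $\mu$ and makes no restarts.

### 4.3 Complexity and zigzagging of `NM-basic`

**Theorem 7** *For every $\delta>0$ there are constants $K\ge25$ and $C$, depending only on $\delta$, with the following property. For every $f\in\mathcal F(\mu,L)$, Algorithm 1 returns a point $x^N$ with $\Delta(x^N)\le\varepsilon\Delta(x^0)$, and*

$$N\le C\sqrt\kappa\log\frac{2\kappa}\varepsilon,\qquad \Theta\le C\kappa^{1/4}\log\frac{2\kappa}\varepsilon,\qquad \Lambda\le\Big((1+\delta)\sqrt{\tfrac12\log\kappa}+C\Big)R.$$

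*Proof* Choose $K\ge25$ with $(K+\frac12)/K'<(1+\delta)^2$. Constants in $\mathcal O(\cdot)$ depend only on $K$. By decreasing $\mu$ we may assume $\kappa\ge3$. We analyze the iteration without the stopping test and put

$$S_\ell:=\log(e_0/e_\ell)=2\log(h_0/h_\ell).$$

The Lipschitz bound for $\sqrt\Delta$ and (3) give

$$\sqrt{\Delta(z^{\ell+1})}\ge\tfrac12\sqrt{\Delta(x^\ell)}\ge0.45\sqrt{e_\ell}.$$

Thus $h_{\ell+1}\ge0.45h_\ell>0$ and $S_{\ell+1}\le S_\ell+2$. Since $KT_\ell=e_\ell\le\Delta(z^\ell)$, Lemma 2 applies at every step.

*Iteration count.* Either $e_{\ell+1}=e_\ell$ or $e_{\ell+1}=\Delta(z^{\ell+1})$. In both cases,

$$\frac{\Delta(z^\ell)-\Delta(z^{\ell+1})}{e_\ell}=\frac{\Delta(z^\ell)}{e_\ell}-\frac{\Delta(z^{\ell+1})}{e_{\ell+1}}+1-\frac{e_{\ell+1}}{e_\ell}.$$

The sum of these terms over $\ell<k$ is at most $S_k$. Hence (14) gives

$$\log D_k+\frac14\sum_{\ell<k}b_\ell^2\le K S_k. \tag{17}$$

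By (16), $\rho_\ell$ decreases. Therefore $\rho_\ell\le\sqrt{2e_\ell/\mu}=2\sqrt{K\kappa}\,h_\ell$, and (15) gives

$$h_\ell D_\ell\ge\kappa^{-1/2}I_\ell,\qquad D_\ell\ge\max\{\kappa^{-1/2},\,h_0/R\}\quad(\ell\ge1). \tag{18}$$

Lemma 3(i) with $A=KS_k$ yields

$$k\le3\sqrt\kappa\,\big(KS_k+\log(3\sqrt\kappa)\big)\quad\text{for all }k. \tag{19}$$

The algorithm stops at an index $N$ with $S_N\le\log(2/\varepsilon)+2$, which proves the bound on $N$. At this index $\Delta(z^N)=e_N$. Hence $\Delta(x^N)\le1.21e_N\le\varepsilon\Delta(x^0)$.

*Turning.* By (17) and (18), $\sum_{\ell<N}b_\ell^2\le4KS_N+2\log\kappa$. The bound on $\Theta$ follows from Lemma 3(ii) and the Cauchy–Schwarz inequality.

*Length.* Let $\sigma:=\log\kappa+2\log\log\kappa$, and let $k$ be the first index with $S_k\ge\sigma$. By (19), $k=\mathcal O(\sqrt\kappa\log\kappa)$. By (17), $I_k\le kh_0e^{K\sigma}$. Using (16) and $h_\ell D_\ell=I_{\ell+1}-I_\ell$, we find

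$$\Big(\sum_{\ell<k}h_\ell\Big)^2\le\sum_{\ell<k}\frac{h_\ell I_{\ell+1}}{D_\ell}\cdot\sum_{\ell<k}\frac{h_\ell D_\ell}{I_{\ell+1}}\le\frac{R^2}{2K'}\,(1+\log k+K\sigma).$$

The last bracket is at most $(K+\frac12)\log\kappa+\mathcal O(\log\log\kappa)$.

For $i\ge0$, (19) shows that $\mathcal O(\sqrt\kappa(\sigma+i+1))$ indices satisfy $\sigma+i\le S_\ell<\sigma+i+1$. For these, $h_\ell\le h_0e^{-i/2}/(\sqrt\kappa\log\kappa)$. Since $h_0\le R$, we obtain $\sum_{\ell\ge k}h_\ell=\mathcal O(R)$. Thus $H:=\sum_{\ell\ge0}h_\ell$ satisfies

$$\frac HR\le\sqrt{\frac{K+\frac12}{K'}}\sqrt{\tfrac12\log\kappa}+\mathcal O(1). \tag{20}$$

It remains to bound $\sum_\ell h_\ell b_\ell$. By (17) and (18),

$$\sum_{j\le\ell}b_j^2\le8K\big(1+\log(h_0/h_\ell)\big)+4\log(R/h_0).$$

As $h_\ell\downarrow0$, summation by parts gives

$$\sum_\ell h_\ell b_\ell^2=\sum_\ell(h_\ell-h_{\ell+1})\sum_{j\le\ell}b_j^2\le8K\int_0^{h_0}\Big(1+\log\frac{h_0}h\Big)dh+4h_0\log\frac R{h_0}=\mathcal O(R).$$

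By Lemma 3(ii) and the Cauchy–Schwarz inequality, $\Lambda\le H+\mathcal O(\sqrt{HR})$. The claim follows from (20) and the strict inequality in the choice of $K$. □

## 5 `NM`, a version that does not need the optimal value

### 5.1 Trials

A **trial** $(z,T,k)$ runs (13) from $z^0=z$ with the constant length $h=\sqrt{T/(2L)}$. After $z^{\ell+1}$ has been computed, the trial **succeeds** if $f(z^{\ell+1})\le f(z)-50T$. Otherwise it **fails** if

$$\ell+1=k,\quad\text{or}\quad r_\ell=0,\quad\text{or}\quad\sum_{j\le\ell}b_j^2>200+2\log(2\kappa). \tag{21}$$

If neither happens, it continues. A successful trial **proposes** the first $z^j$ with $f(z^j)\le f(z)-25T$.

**Lemma 4** *Let $z\ne\widehat x$ and $\theta:=\sqrt{\Delta(z)/L}\,/\|z-\widehat x\|$.*

*(i) A proposed point is no farther from $\widehat x$ than $z$.*

*(ii) If $T\le\Delta(z)/75$ and $k\ge250\log(2\kappa)/\theta$, the trial succeeds.*

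*Proof* (i) Success implies $\Delta(z)\ge50T$. Hence all points $z^i$ before the proposed one have $\Delta(z^i)\ge25T$, and (16) applies.

(ii) By (3), $(2\kappa)^{-1/2}\le\theta\le1$. Suppose that the trial fails at step $\ell$. Then $\Delta(z^j)>\Delta(z)/3$ for $j\le\ell+1$, so Lemma 2 applies with $K=\Delta(z)/(3T)\ge25$. In particular, $r_\ell>0$.

For $j\le\ell+1$, (14) gives $\log D_j+\frac14\sum_{i<j}b_i^2\le50$. Since $h\le\sqrt{\Delta(z)/(150L)}$, (15) and (16) give

$$hD_j\ge\frac{hK}{2\rho_0}I_j=\frac{\Delta(z)}{12Lh\rho_0}I_j\ge\theta I_j.$$

Thus $D_{\ell+1}\ge\theta$, which excludes the third condition in (21). Lemma 3(i) gives $\ell+1\le\frac3\theta(50+\log\frac3\theta)<k$, which excludes the first. This is a contradiction. □

### 5.2 The `NM` algorithm

**Algorithm 2** `NM`, **normalized momentum method**

```
1: Purpose: minimize f with little zigzagging, without knowing f(x̂)
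2: Input: x⁰ (starting point), μ, L, 0 < ε < 1
3: z = x⁰;
4: for i = 0, 1, ..., ⌈6 log(3κ/ε)⌉ do
5:     if g(z) = 0, break; end;
6:     k_i = ⌈250 log(2κ) min{(6/5)^(i/2), sqrt(2κ)}⌉;
7:     T = ‖g(z)‖²/(150L);
8:     while the trial (z, T, k_i) succeeds, T = 2T; end;
9:     if some trial succeeded, replace z by the last proposed point; end;
10: end for
11: return z;
```

### 5.3 Complexity and zigzagging of `NM`

**Theorem 8** *Let $f\in\mathcal F(\mu,L)$ and $\lambda:=\log(2\kappa/\varepsilon)$. Algorithm 2 returns a point $z$ with $\Delta(z)\le\varepsilon\Delta(x^0)$. Its whole path, including all trials, satisfies, with absolute constants,*

$$N=\mathcal O(\sqrt\kappa\,\lambda^3),\qquad\Lambda=\mathcal O(R\lambda^3),\qquad\Theta=\mathcal O(\kappa^{1/4}\lambda^3).$$

*Proof* By Lemma 4(i), $\|z-\widehat x\|\le R$ throughout. Let $\Delta_i$ be the value of $\Delta(z)$ at the start of round $i$. We show by induction that

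$$\Delta_i\le\tfrac65LR^2\big(\tfrac56\big)^i. \tag{22}$$

This holds for $i=0$ by (3). If $\Delta_i\le LR^2(5/6)^i$, the induction step is immediate.

Otherwise $1/\theta\le\min\{(6/5)^{i/2},\sqrt{2\kappa}\}$. By Lemma 4(ii), all trials of the round with $T\le\Delta_i/75$ succeed. By (3), the first trial is one of them. Hence the last successful trial has $T>\Delta_i/150$, and $\Delta_{i+1}\le\frac56\Delta_i$. This proves (22). After the last round, $\Delta(z)\le\varepsilon\mu R^2/2\le\varepsilon\Delta(x^0)$.

A successful trial has $T\le\Delta_i/50$. So every trial of round $i$ has $\Delta_i/(75\kappa)\le T\le\Delta_i/25$, and there are $\mathcal O(\lambda^2)$ trials in total. Each uses at most $k_i=\mathcal O(\sqrt\kappa\,\lambda)$ gradients, and (22) gives $hk_i=\mathcal O(R\lambda)$.

Let $x^\ell$ be the last gradient point of a trial. By (21), $\sum_{j<\ell}b_j^2=\mathcal O(\log(2\kappa))$. Lemma 3(ii) shows that the trial has length $\mathcal O(hk_i)=\mathcal O(R\lambda)$ and turning $\mathcal O(\sqrt{k_i\lambda})=\mathcal O(\kappa^{1/4}\lambda)$. The step to the next starting point is no longer than the length of the trial plus $2R$, and it adds at most $2\pi$ to the turning. Summing over all trials completes the proof. □

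With $\varepsilon=1/(4\kappa)$, the output satisfies $\|z-\widehat x\|\le R/2$, and $\Lambda\Theta=\mathcal O(\kappa^{1/4}\log^6(2\kappa))\,R$. Hence the exponent $\frac14$ in Theorem 5 cannot be improved.

## 6 Conclusion

For deterministic gradient methods on smooth strongly convex functions in large dimension, the least possible worst-case path length at high accuracy is asymptotic to $R\sqrt{\frac12\log\kappa}$. The least possible product of length and turning for halving the distance to the minimizer is $\kappa^{1/4}R$ up to logarithms. The length bound is realized by a polygon of minimal zigzagging directions, and CG stays within both bounds on quadratics, the second up to logarithms. Normalized momentum carries these guarantees over to nonquadratic functions at the accelerated rate. It loses only logarithmic factors when the optimal value is unknown.

Two questions remain open. If the length is unrestricted, we have only shown that the exponent of the least possible turning lies between $\frac18$ and $\frac14$. We also do not know whether a CG method with a two-term recurrence can match Theorem 7 on nonquadratic functions. Our algorithms do not terminate finitely on quadratics, and we have not tested them numerically.
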